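\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\title{A Short Proof of the Complexity Bound for the\\
Minibatch Stochastic Three Points Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the nonconvex complexity theorem of \citet{MiSTP} for the minibatch stochastic three points (\texttt{MiSTP}) method. It compares the new iterate with one trial point that does not depend on the minibatch, and it needs no smoothness of the individual components. The original proof applies its variance bound $\sigma^2$ at a point that depends on the minibatch. If the assumption is read as allowing this, we obtain the theorem with its exact constants. If it covers only fixed points, we obtain the theorem with $\sqrt2\,\sigma$ in place of $\sigma$, and a separate counterexample shows that the statement with $\sigma$ is then false.
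\end{abstract}

\section{Introduction}

The subject of this paper is the finite-sum problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
to be solved from function values alone. The stochastic three points (\texttt{STP}) method of \citet{STP} draws a direction $s$ and keeps the best of $x$ and $x\pm\alpha s$. \citet{MiSTP} introduced \texttt{MiSTP}, in which the three points are compared on a random minibatch. Their main result, Theorem~1, bounds the number of iterations needed to make the expected gradient norm at most $\e$.

Their proof expands each $f_i$ around the current iterate and averages the minibatch values, gradients and smoothness constants. It does this once for each sign of $s$, and then merges the two estimates. The closest later work we know is by \citet{Chayti}, who observed that smoothness of $f$ alone suffices. They analyze a different method, which omits the current point from the comparison, and their descent bound has noise term $4\sigma$. It therefore does not give the theorem for \texttt{MiSTP}.

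Our proof averages over the minibatch first and uses smoothness afterwards. Its ingredients are classical. Comparing a sample minimizer with a fixed point is the usual argument of sample average approximation \citep{Mak}. The bound on the largest of three errors is a case of an inequality of \citet{AG}, and we prove it here. The quadratic upper bound and the treatment of the resulting recursion are as in \citet{STP}.

\subsection{Contributions}

\begin{itemize}
\item We prove the descent inequality in a single chain of inequalities. Minibatch gradients, minibatch smoothness constants and the two sign cases are not needed.
\item We repair a gap. The variance assumption of \citet{MiSTP} is printed for fixed points but is applied at the selected point. With the assumption as they apply it, we recover their theorem exactly. With the assumption as printed, we prove it with $\sqrt2\,\sigma$ in place of $\sigma$.
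\item We show that some correction is necessary: under the printed assumption, the printed theorem is false. The counterexample is much longer than the proof and plays no part in it.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:method} recalls the method and its assumptions and proves the key lemma. Section~\ref{sec:complexity} deduces the main theorem, states the counterexample and discusses the convex case. Section~\ref{sec:conclusion} concludes. The proofs of the two secondary results are in Appendix~\ref{app}.

\subsection{Notation}

A minibatch $\B$ is a uniformly random subset of $\{1,\dots,n\}$ of a given size, and $\E_\B$ is expectation over $\B$ alone. We write
\[
f_\B=\frac1{|\B|}\sum_{i\in\B}f_i,\qquad e_\B=f-f_\B,\qquad z_+=\max\{z,0\}.
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm $\|\cdot\|_2$.

\section{MiSTP method}\label{sec:method}

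\noindent\textbf{Algorithm 1} (\texttt{MiSTP}; \citealp{MiSTP}). Fix $x_0\in\R^d$, stepsizes $\alpha_k>0$ and a distribution $\D$ on $\R^d$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Draw $s_k\sim\D$ and a minibatch $\B_k$, independently of each other and of the past.
\item Let $x_{k+1}$ be any minimizer of $f_{\B_k}$ on $\{x_k-\alpha_ks_k,\ x_k,\ x_k+\alpha_ks_k\}$.
\end{enumerate}
Each index lies in $\B$ with probability $|\B|/n$, so $\E_\B f_\B(x)=f(x)$ for every fixed $x$.

\begin{ass}\label{ass:smooth}
The function $f$ is $L$-smooth, and $f\ge f_*$ for some $f_*\in\R$.
\end{ass}

The original hypothesis that each $f_i$ is $L_i$-smooth implies this smoothness with the original constant $L=\frac1n\sum_iL_i$.

\begin{ass}\label{ass:var}
The bound $\E_\B[e_\B(x)^2]\le\sigma^2$ holds in one of two senses:
\begin{enumerate}
\item[(a)] for every fixed $x$, in which case we put $\nu=\sqrt2\,\sigma$;
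\item[(b)] also when $x$ depends on $\B$, in which case we put $\nu=\sigma$.
\end{enumerate}
\end{ass}

\citet{MiSTP} state (a), with strict inequality. The proof of their Lemma~2 uses (b), at $x=x_{k+1}$. The difference matters. Suppose that $f$ takes equal values at the three trial points and that the errors there are a random permutation of $(2,-1,-1)$. Each error has standard deviation $\sqrt2$, but the error at the selected point is always $2$.

\begin{lem}\label{lem:select}
Let Assumption~\ref{ass:var} hold. If $z$ is chosen among three fixed points in a way that may depend on $\B$, then $\E_\B\,e_\B(z)\le\nu$.
\end{lem}

\begin{proof}
Case (b) is Jensen's inequality. In case (a), let $e\in\R^3$ list the three errors and let $\bar e$ be their average. Then $e_1-\bar e=\frac13\ip{(2,-1,-1)}{e}\le\sqrt{2/3}\,\|e\|_2$, and likewise for $e_2$ and $e_3$. Hence $e_\B(z)\le\bar e+\sqrt{2/3}\,\|e\|_2$. Finally, $\E_\B\bar e=0$ and $\E_\B\|e\|_2\le\sqrt3\,\sigma$.
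\end{proof}

\subsection{Assumption on the directions}

The condition on $\D$ is unchanged from \citet{STP} and \citet{MiSTP}.

\begin{ass}\label{ass:dir}
We have $\E_{s\sim\D}\|s\|_2^2=1$. For some $\mu_\D>0$ and some norm $\|\cdot\|_\D$, every $g\in\R^d$ satisfies $\E_{s\sim\D}|\ip gs|\ge\mu_\D\|g\|_\D$.
\end{ass}

\subsection{Key lemma}

Let $\theta_k=\E f(x_k)$ and $g_k=\E\|\nabla f(x_k)\|_\D$. Both are finite, because $f$ is $L$-smooth and $x_k$ has a finite second moment.

\begin{lem}\label{lem:key}
Under Assumptions~\ref{ass:smooth}--\ref{ass:dir}, every $k\ge0$ satisfies
\[
\theta_{k+1}\le\theta_k-\mu_\D\alpha_kg_k+\tfrac L2\alpha_k^2+\nu .
\]
\end{lem}

\begin{proof}
Condition on the past and on $s_k$, and write $\B=\B_k$. The downhill trial point
$y=x_k-\alpha_k\operatorname{sign}(\ip{\nabla f(x_k)}{s_k})\,s_k$
does not depend on $\B$. By Lemma~\ref{lem:select}, the choice of $x_{k+1}$, unbiasedness and smoothness, in that order,
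\[
\E_\B f(x_{k+1})-\nu\le\E_\B f_\B(x_{k+1})\le\E_\B f_\B(y)=f(y)
\le f(x_k)-\alpha_k|\ip{\nabla f(x_k)}{s_k}|+\tfrac L2\alpha_k^2\|s_k\|_2^2 .
\]
Take expectations and apply Assumption~\ref{ass:dir}.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

With $\nu=\sigma$, the next statement has exactly the noise threshold, stepsize range and iteration count of Theorem~1 of \citet{MiSTP}.

\begin{thm}[nonconvex case]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:dir} hold, let $\e>0$, and suppose that $\nu<(\mu_\D\e)^2/(2L)$. Take $\alpha_k=\alpha$ with $|L\alpha-\mu_\D\e|<\sqrt{(\mu_\D\e)^2-2L\nu}$. If $K\ge0$ and
\[
K\ge\left\lceil\frac{f(x_0)-f_*}{\Delta}\right\rceil-1,
\qquad\text{where }\ \Delta=\mu_\D\e\alpha-\tfrac L2\alpha^2-\nu,
\]
then $\min_{0\le k\le K}\E\|\nabla f(x_k)\|_\D\le\e$. The bound on $K$ is smallest for $\alpha=\mu_\D\e/L$.
\end{thm}

\begin{proof}
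The conditions on $\nu$ and $\alpha$ say exactly that $\Delta>0$, and $\Delta$ is largest at $\alpha=\mu_\D\e/L$. Lemma~\ref{lem:key} reads $\mu_\D\alpha(g_k-\e)\le\theta_k-\theta_{k+1}-\Delta$. Summing gives
\[
\mu_\D\alpha\sum_{k=0}^K(g_k-\e)\le f(x_0)-f_*-(K+1)\Delta\le0. \qedhere
\]
\end{proof}

This completes the proof of the main theorem. In case (a), the factor $\sqrt2$ cannot be replaced by $1$, even when all components are smooth.

\begin{thm}[failure of the printed constant]\label{thm:false}
There are $L$-smooth functions $f_1,\dots,f_n\ge0$, a finitely supported $\D$ satisfying Assumption~\ref{ass:dir}, and $x_0,\sigma,\e,\alpha,K$ with the following properties for $|\B|=1$ and $f_*=0$:
\begin{itemize}
\item $\E_\B[e_\B(x)^2]<\sigma^2$ for every fixed $x$;
\item the conditions of Theorem~\ref{thm:main} on $\nu$, $\alpha$ and $K$ hold with $\nu=\sigma$;
\item $\E\|\nabla f(x_k)\|_\D>\e$ for all $k\le K$, however ties are broken.
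\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

\citet[Theorem~2]{MiSTP} also give a bound for convex $f$, under one more assumption.

\begin{ass}\label{ass:convex}
The function $f$ is convex with a minimizer $x_*$, and $R_0=\max\{\|x-x_*\|_\D^*:f(x)\le f(x_0)\}$ is finite. Here $\|\cdot\|_\D^*$ is the dual norm.
\end{ass}

Their proof uses $\|x_k-x_*\|_\D^*\le R_0$ at every iterate. This is automatic for \texttt{STP}, but \texttt{MiSTP} can increase $f$, so we state it as a hypothesis.

\begin{thm}[convex case]\label{thm:convex}
Let Assumptions~\ref{ass:smooth}--\ref{ass:convex} hold, let $\e>0$ and $\nu<(\mu_\D\e)^2/(4LR_0^2)$, and take $\alpha_k=\e\mu_\D/(LR_0)$. Suppose that $\|x_k-x_*\|_\D^*\le R_0$ almost surely for all $k\le K$. If
\[
K\ge\frac{LR_0^2}{\mu_\D^2\e}\log\frac{4(f(x_0)-f(x_*))}{\e},
\]
then $\E f(x_K)-f(x_*)\le\e$. Without the hypothesis on the iterates this can fail, even in case (b).
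\end{thm}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The nonconvex bound for \texttt{MiSTP} follows from one comparison with the downhill trial point. The minibatch enters only through the mean error at the selected point. When the variance is bounded only at fixed points, the theorem holds with $\sqrt2\,\sigma$ and fails with $\sigma$. We have not determined the best constant between the two.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}

For unit steps, Lemma~\ref{lem:key} with $\nu=\sigma$ would say that the mean absolute slope plus the mean increase of $f$ is at most $L/2+\sigma$. Steps 1 and 2 build a lattice walk whose common steps meet this bound and whose rare steps exceed it. Step~3 realizes the walk with smooth functions. Step~4 adds a coordinate that makes the telescoping sum nearly tight. The parameters are chosen in the order $W,c,p,K,N$.

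\subsubsection*{Step 1: values on a lattice}

Let $W$ be a large odd integer, and set
\[
T=W^2,\qquad J=W^3,\qquad q=W^{-11},\qquad n=(32(J+3))^2,\qquad r=1/n .
\]
A state is a pair $(t,y)\in\mathbb Z\times\{-1,0,1\}^{2N}$. Split the coordinates of $y$ into two classes $m=1,2$ of size $N$. Let $n_+$ be the number of entries $+1$ in $y$. Let $h_m$ be the number of entries $+1$ in class $m$, minus twice the number of entries $-1$ in that class. Let $b_m$ be the integer nearest to $h_m/W$. Define
\begin{gather*}
P_1\in\{b_1-1,b_1\},\quad P_1\equiv\lfloor t/2\rfloor \pmod 2,\qquad
P_2\in\{b_2,b_2+1\},\quad P_2\equiv\lceil t/2\rceil \pmod 2,\\
\Lambda=P_2-b_2,\qquad \ell=n_++P_1+JP_2,\qquad \delta_m=h_m-WP_m .
\end{gather*}
Thus $\delta_1\in(-W/2,3W/2)$ and $\delta_2\in(-3W/2,W/2)$, and $\Lambda=1$ exactly when $\delta_2<-W/2$.

Let $v_0$ be the even element and $v_1$ the odd element of $\{\ell,\ell+1\}$, and put
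\[
v_{i+2}=v_i-\tfrac\Lambda2(v_i-\ell)\quad(i=0,1),\qquad v_4=v_2-(J+3)\Lambda .
\]
The $n$ components are $n/4$ copies of each of the types $0,1,3$, then $n/4-1$ copies of type $2$, and one of type $4$. A bar denotes the average over components. We have $\bar v=\ell+\frac12$ if $\Lambda=0$, and $\bar v=\ell+O(1)$ always.

Each $v_i$ is nondecreasing in $\ell$ and nonincreasing in $\Lambda$. Raising one $y_j$ by $1$ increases $\ell$ by an amount in $[0,2J+1]$. It can switch $\Lambda$ from $0$ to $1$ only if that amount is at least $2J$. Hence, with $S=4J$,
\begin{equation}\label{eq:mono}
v_i(t,y')-v_i(t,y)\le S\sum_j(y'_j-y_j)_+ .
\end{equation}
Finally, let
\[
V_i=v_i+\Pi/c,\qquad \Pi=-4n_++|\delta_1+\tfrac12|+|\delta_2+\tfrac12| .
\]
Each $2v_i$ is an integer, and $\Pi$ changes by $O(W)$ between neighboring states. So for large $c$ the term $\Pi/c$ only breaks ties.

\subsubsection*{Step 2: the walk}

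Start at $(0,0)$. At each step draw a uniform component, and let $i$ be its type. With probability $q$ make a \emph{$t$-step}: minimize $V_i$ over $t-1,t,t+1$. Otherwise make a \emph{$y$-step}: choose a class uniformly, take a coordinate $j$ of that class not used before, and minimize $V_i$ over $y_j\in\{-1,0,1\}$.

Write $t^\downarrow=t-(-1)^t$ and $t^\uparrow=t+(-1)^t$, and let
\[
A_i=\min\{v_i(t,y)-v_i(t^\downarrow,y),\ v_i(t^\uparrow,y)-v_i(t,y)\}.
\]
We claim that at every time $k<N$, with absolute implied constants,
\begin{equation}\label{eq:walk}
\E\bar A^{(k)}\ge1-O(r),\qquad
\E[\bar v^{(k+1)}-\bar v^{(k)}]\ge\tfrac12-q+qrJ-O(qrT).
\end{equation}

\emph{The $y$-steps.} The definitions give three rules for a step of class $m$.
\begin{enumerate}
\item[(R1)] If one of the trial points changes $P_m$, every type chooses $y_j=-1$. At the upper end of the range of $\delta_m$, this lowers $\delta_m$ by $2$. At the lower end, it sends $\delta_m$ to the upper end.
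\item[(R2)] Otherwise $\delta_m$ rises by $1$ with probability in $[\frac14,\frac12]$. Indeed, the type $i\in\{0,1\}$ with $v_i=\ell+1$ sees three equal values, and $\Pi$ selects $+1$. The other of these two types, and the types defined from it, see a strict increase at $+1$. If $\delta_m$ does not rise, it drops by $2$ when $\delta_m\ge1$ and stays when $\delta_m\le0$. The only exception is that $\delta_2$ may also drop by $2$ from the two integers just above $-W/2$.
\item[(R3)] If, in (R2), $\Lambda=0$ at all three points, the probability of a rise is exactly $\frac12$. Then $\bar v$ increases by $1$ on a rise and is unchanged otherwise.
\end{enumerate}
From now on we ignore events of probability $e^{-\Omega(W)}$. They do not affect \eqref{eq:walk}, because $\bar A$ and the increments of $\bar v$ are $O(J)$.

Consider a run of at most $T$ consecutive $y$-steps. While $\delta_m\ge1$, it has bounded increments and drift at most $-\frac14$ per step. By Azuma's inequality and a union bound, each visit to $\{\delta_m\ge1\}$ lasts fewer than $T/2$ steps and climbs at most $W/8$ above its starting value. While $\delta_m\le0$, it increases with probability at least $\frac18$ per step, and four successive rises carry it past the exceptional pair for good. So it reaches $\{\delta_m\ge-1\}$ within $T/2$ steps and stays there.

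Call a state \emph{settled} if $|\delta_1|,|\delta_2|\le W/4$. We have shown that $T$ consecutive $y$-steps lead from any state to a settled one. From the initial state, so does any shorter run.

\emph{A $t$-step from a settled state.} Here $P_m=b_m$ for both $m$. Passing to $t^\downarrow$ lowers $\ell$ by $1$, adds $W$ to $\delta_1$ and increases $\Pi$. Passing to $t^\uparrow$ raises $\ell$ by $J$, subtracts $W$ from $\delta_2$ and sets $\Lambda=1$. Therefore:
\begin{itemize}
\item a type $i\le3$ with $v_i=\ell+1$ moves to $t^\downarrow$ and has $A_i=2$;
\item a type $i\le3$ with $v_i=\ell$ stays and has $A_i=0$;
\item type $4$ moves to $t^\uparrow$, where its value lies in $[\ell-3,\ell-\frac52]$, and $A_4=O(1)$.
\end{itemize}
So $\bar A=1+O(r)$, and the mean increment of $\bar v$ is $-\frac12+rJ+O(r)$.

\emph{Proof of \eqref{eq:walk}.} The state at time $k$ is settled with probability $1-O(qT)$, and $qTJ=O(r)$. This gives the first bound. It also shows that a $t$-step at time $k$ has mean increment $-\frac12+rJ+O(r)$.

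With probability $1-O(q^2T^2)$, at most one of the preceding $2T$ steps is a $t$-step. The state is then settled, or it arises from a settled state by one $t$-step and fewer than $T$ further $y$-steps. With probability at most $qTr$, such a $t$-step occurred and drew type $4$. In that case (R2) applies at time $k$, and $\bar v$ changes by $O(1)$. In the other cases $-W/4\le\delta_1\le11W/8$ and $-W/4\le\delta_2\le3W/8$, so (R3) applies. A $y$-step at time $k$ therefore has mean increment $\frac12+O(qTr+q^2T^2J)=\frac12+O(qTr)$. Weighting the two kinds of step by $q$ and $1-q$ proves \eqref{eq:walk}.

Since $J/T=W$, we can now fix $W$ so large that $q$ times the first lower bound in \eqref{eq:walk}, plus the second, is at least $\frac12+\frac12qrJ$.

\subsubsection*{Step 3: smooth extension}

In this step implied constants may depend on $W$, and $o(1)$ refers to $c\to\infty$, uniformly in $K$ and $N$. Put $L_0=2c+c^{-1/3}$ and $\zeta=c^{-1/2}$.

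\emph{The variable $t$.} Let $\phi$ be the $2$-periodic function equal to $c(t-t|t|)$ on $[-1,1]$. At an integer $t$ we have $\phi(t)=0$ and $\phi'(t)=(-1)^tc$. Moreover, $\phi''=-2c$ between $t$ and $t^\uparrow$, and $\phi''=2c$ between $t$ and $t^\downarrow$. On $[0,1]$ let
\[
\psi(z)=\frac{(\zeta-z)_+^2}{2\zeta}-\frac\zeta2(1-3z^2+2z^3).
\]
Then $\psi(0)=\psi(1)=\psi'(1)=0$, $\psi'(0)=-1$, $|\psi|\le\zeta$ and $-3\zeta\le\psi''\le\zeta^{-1}+3\zeta$.

Add to $\phi$ the piecewise linear interpolant of $V_i(\cdot,y)$. At each integer $t$ the slope of the sum jumps by some $\kappa_t=O(1)$. Remove this jump by adding $\kappa_t\psi(|\cdot-t|)$, between $t$ and $t^\uparrow$ if $\kappa_t\ge0$, and between $t$ and $t^\downarrow$ otherwise. The large part of $\kappa_t\psi''$ has the opposite sign to $\phi''$. So for large $c$ the resulting function $\Psi_{i,y}$ is $L_0$-smooth, and at integers
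\begin{equation}\label{eq:psi}
\Psi_{i,y}(t)=V_i(t,y),\qquad(-1)^t\Psi_{i,y}'(t)=c+A_i+o(1).
\end{equation}

\emph{The variable $y$.} We adapt the envelope formula of \citet{ALM}. Fix $K\ge1$ and consider only those $y$ with $\|y\|_1\le K+1$. In $\R^{2N+1}$ define
\begin{gather*}
w_y=\Big(y,\ K^{-1/2}\sum_jy_j\Big),\qquad
G_y=\big((S-2c)|y_1|,\dots,(S-2c)|y_{2N}|,\ c\sqrt K\big),\\
Q_y^\pm(w)=\ip{G_y}{w-w_y}\pm\tfrac{L_0}2\|w-w_y\|_2^2 .
\end{gather*}
Completing the square gives
\begin{align*}
\min_w\,(Q_y^+-Q_{y'}^-)
&=\tfrac12\ip{G_y+G_{y'}}{w_{y'}-w_y}+\tfrac{L_0}4\|w_{y'}-w_y\|_2^2-\tfrac1{4L_0}\|G_y-G_{y'}\|_2^2\\
&\ge S\sum_j(y'_j-y_j)_++\Big(\frac{c^{-1/3}}4-\frac{S^2}{8c}\Big)\|y'-y\|_1 .
\end{align*}
To check the inequality, drop the last coordinate from the middle term and replace $L_0$ by $2c$. This lowers the expression by at least $\frac14c^{-1/3}\|y'-y\|_1$. Coordinate $j$ then contributes $0$, $S-\frac{S^2}{8c}$, $-\frac{S^2}{8c}$, $2S$ or $4c-2S$, according as $y'_j-y_j$ is $0$, $1$, $-1$, $2$ or $-2$.

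By \eqref{eq:mono}, $\Psi_{i,y'}-\Psi_{i,y}\le S\sum_j(y'_j-y_j)_++O(\zeta)\|y'-y\|_1$. So for large $c$,
\begin{equation}\label{eq:sandwich}
\Psi_{i,y'}(t)+Q^-_{y'}(w)\le\Psi_{i,y}(t)+Q_y^+(w)\qquad\text{for all }y,y',t,w.
\end{equation}
Choose $M\ge1$, depending on $c$ but not on $K$ or $N$, with $|\Psi_{i,y}|+\|G_y\|_2^2/(2L_0)\le MK$. For $X=(t,w)$ put
\[
H_i(X)=\max\Big\{-MK,\ \max_y\big[\Psi_{i,y}(t)+Q_y^-(w)\big]\Big\},\qquad
F_i(X)=\sup_Z\E\big[H_i(X+Z)-\tfrac{L_0}2\|Z\|_2^2\big],
\]
where $Z$ ranges over finitely supported random vectors of mean zero.

The function $F_i+\frac{L_0}2\|\cdot\|_2^2$ is a supremum of convex functions, hence convex. The function $F_i-\frac{L_0}2\|\cdot\|_2^2$ is the least concave majorant of $H_i-\frac{L_0}2\|\cdot\|_2^2$. Convexity of the first and concavity of the second are the standard characterization of $L_0$-smoothness. Minimality of the majorant and \eqref{eq:sandwich} give
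\[
|F_i|\le MK,\qquad\Psi_{i,y}+Q_y^-\le F_i\le\Psi_{i,y}+Q_y^+ .
\]
Thus at $(t,w_y)$ the function $F_i$ has value $\Psi_{i,y}(t)$ and gradient $(\Psi'_{i,y}(t),G_y)$.

\emph{The variance.} With $\lambda=(v_2-v_4)/(J+3)$, the lattice values satisfy
\begin{equation}\label{eq:poly}
\max_{i,j\le3}|v_i-v_j|\le1,\qquad \max_{i\le1}|v_i-v_{i+2}|\le\tfrac12,\qquad
\lambda\ge0,\qquad|v_2-v_3|\le1-\tfrac\lambda2 .
\end{equation}
Every vector satisfying \eqref{eq:poly} has standard deviation at most $\frac12$ over the components. To see this, let $l_1=|v_0-v_1|$ and $l_2=|v_2-v_3|$, and let $l_3$ be the distance between the midpoints of the two pairs. Then $l_3\le\frac12$ and $l_3\le1-(l_1+l_2)/2$. If $v_4$ is replaced by $v_2$, the variance is
\[
\frac{l_1^2+l_2^2}8+\frac{l_3^2}4\le\frac{l_1+l_2+l_3}8\le\frac14-\frac\lambda{32}\le\Big(\frac12-\frac\lambda{32}\Big)^2 .
\]
Restoring $v_4$ adds at most $\sqrt r\,(J+3)\lambda=\lambda/32$ to the standard deviation.

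The system \eqref{eq:poly} can be rewritten as inequalities $v_i\le\sum_j\pi_jv_j+b$, each with a probability vector $\pi$ and a constant $b\ge0$. Such inequalities are preserved by interpolation, by adding a common function, by expectations and by coordinatewise suprema. The corrections $\kappa_t\psi$ relax them by $O(\zeta)$. So $(F_i(X))_i$ satisfies \eqref{eq:poly} up to $o(1)$, uniformly in $X$. The system bounds all differences $v_i-v_j$. By compactness, the standard deviation of the $F_i(X)$ is therefore everywhere less than some $\sigma=\frac12+o(1)$.

\emph{The iterates.} Run \texttt{MiSTP} on these components from $X_0=0$, with unit stepsize and $|\B|=1$. Let the direction $s$ be $(1,0)$ with probability $q$. Otherwise let it be $(0,w_{\mathbf e_j})$, where $\mathbf e_j$ is a uniformly chosen basis vector of $\R^{2N}$. Until some $j$ is drawn twice, the run is the walk of Step~2. For fixed $K$, the effect of repetitions on the expectations below tends to $0$ as $N\to\infty$, since the $F_i$ and their gradients are bounded independently of $N$.

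Let $F$ be the average of the components. Its slope along an unused $j$ is $\ip{G_y}{w_{\mathbf e_j}}=c$, and its slope along $t$ is given by \eqref{eq:psi}. By \eqref{eq:walk}, there are $a>0$ and $\rho\in(0,1)$, independent of $K$, such that for $N$ large enough
\begin{equation}\label{eq:base}
\E|\ip{\nabla F(X_k)}s|\ge a,\qquad\E F(X_k)\ge\rho k\qquad(0\le k\le K),
\end{equation}
and $a+\rho\ge c+\frac12+\frac12qrJ-o(1)$. Also $F(X_0)=\frac12+\frac1c\le1$. Since $L_0/2+\sigma=c+\frac12+o(1)$, we can fix $c$ so that $a+\rho>L_0/2+\sigma$.

\subsubsection*{Step 4: making the telescoping sum tight}

Now $o(1)$ refers to $K\to\infty$. Fix $p>0$ so small that $R:=\rho-(a+2)p>0$ and
\begin{equation}\label{eq:gap}
a+\rho-L_0/2-\sigma>(2a+4)p .
\end{equation}
Let $C=3(M+1)/p$, $\xi=p/(2C)$ and $\omega(\tau)=1-(1-\tau/p)_+^2$. Fix a smooth $\chi\ge0$ with bounded first and second derivatives and with $\chi(z)=z$ for $z\ge\xi$. Add a coordinate $u$, and define
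\[
f_i(u,X)=CK\tau+\omega(\tau)\big(F_i(X)-RK\big),\qquad\tau=\chi\big(u/(pK)\big).
\]
This expression vanishes at $\tau=0$. It increases strictly in $\tau$, because $\omega'\le2/p$ and $|F_i-RK|\le(M+1)K$. Hence $f_i\ge0$. Since $0\le\omega\le1$, the variance stays below $\sigma^2$.

The bounds $|F_i|\le MK$ and $L_0$-smoothness give $\|\nabla F_i\|_2=O(\sqrt K)$. So almost everywhere the $XX$, $uX$ and $uu$ blocks of the Hessian of $f_i$ have norms at most $L_0$, $O(K^{-1/2})$ and $O(K^{-1})$. Thus each $f_i$ is $L$-smooth with $L=L_0+o(1)$.

Start at $x_0=((1+2\xi)pK,X_0)$. Let $s$ be the unit vector along $u$ with probability $p$, and a direction from Step~3 otherwise. Let $U_k$ count the $u$-steps before time $k\le K$. By Chebyshev's inequality, $|U_k-pk|\le K^{2/3}$ with probability $1-o(1)$, uniformly in $k$.

Condition on the times of the $u$-steps, and assume this event. For large $K$, each $u$-step has lowered $u$ by $1$, so $\tau=1+2\xi-U_k/(pK)>\xi$. A positive factor $\omega$ does not alter comparisons in $X$. So the $X$-component is the process of Step~3 at time $j=k-U_k$. By \eqref{eq:base}, the conditional mean of $|\ip{\nabla f(x_k)}s|$ is at least
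\[
C+\omega'(\tau)\,(\rho j/K-R)+(1-p)\,\omega(\tau)\,a\ \ge\ C+(1-p)a .
\]
For $\tau\ge p$ this is an equality. For $\tau<p$ we have $U_k>(1-p)pK$, so $j\ge(1-2p)K$ for large $K$. Then $\rho j/K-R\ge ap$, and the inequality follows from $p\omega'\ge1-\omega$. Consequently, for large $K$ and all $k\le K$,
\begin{equation}\label{eq:large}
\E|\ip{\nabla f(x_k)}s|>\Gamma:=C+a-(a+1)p .
\end{equation}

Restrict the $f_i$ to the span of the directions, which contains $x_0$. Put $\alpha=(\E\|s\|_2^2)^{1/2}=1+o(1)$, and let $\D$ be the law of $s/\alpha$. Our process is then \texttt{MiSTP} with stepsize $\alpha$. Assumption~\ref{ass:dir} holds with $\mu_\D=1$ and the norm $\|g\|_\D=\E|\ip gs|/\alpha$. Take $\e=\Gamma/\alpha$. By \eqref{eq:gap}, for large $K$,
\[
\e\alpha-\tfrac L2\alpha^2-\sigma>C-\rho+(a+3)p\ge\frac{f(x_0)}{K+1}>0 .
\]
So the conditions of Theorem~\ref{thm:main} hold with $\nu=\sigma$ and $f_*=0$. But \eqref{eq:large} says that $g_k>\e$ for every $k\le K$. \qed

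\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $r_k=\theta_k-f(x_*)$ and $\gamma=\e\mu_\D^2/(LR_0^2)$. Convexity and the hypothesis on the iterates give $r_k\le R_0g_k$. Lemma~\ref{lem:key} then yields
\[
r_{k+1}\le(1-\gamma)r_k+\tfrac34\gamma\e .
\]
If $\gamma\le1$, it follows that $r_K\le e^{-\gamma K}r_0+\frac34\e\le\e$. Suppose instead that $\gamma>1$. Assumption~\ref{ass:dir} gives $\mu_\D\|\cdot\|_\D\le\|\cdot\|_2$, and by duality $\|x_K-x_*\|_2\le R_0/\mu_\D$. Hence $r_K\le LR_0^2/(2\mu_\D^2)<\e$.

For the last assertion take $d=1$, $s=\pm1$, $\mu_\D=1$, $\|\cdot\|_\D=|\cdot|$, $|\B|=1$, $x_0=2$ and
\[
f_j(x)=\tfrac12\sqrt{1+x^2}-\cos\frac{2\pi(x-j)}3,\qquad j=1,2,3 .
\]
Then $f(x)=\frac12\sqrt{1+x^2}$ and $R_0=2$. Each $f_j$ is $5$-smooth, and $|f_j-f|\le1$. With $L=5$, $\sigma=1.1$ and $\e=10$, all the other hypotheses hold in case (b), and the stepsize is $1$. Component $j$ always selects the trial point congruent to $j$ modulo $3$. So $x_k$ is a random walk with independent uniform steps in $\{-1,0,1\}$, and $\E f(x_K)\to\infty$. \qed

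\end{document}
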